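\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\e}{\varepsilon}
\newcommand{\h}{\widehat}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Rates for Private Domain Adaptation from a Public Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labeled data come from a public source and only unlabeled private data come from the target, a standard approach to regression is to reweight the source points to minimize their discrepancy to the target. With $m$ public and $n$ private points, Bassily, Mohri and Suresh solved this problem under $(\e,\delta)$-differential privacy with excess discrepancy $\widetilde O(\min\{(\e n)^{-1/3},\,m^{1/4}(\e n)^{-1/2}\})$. We give a polynomial-time algorithm with excess $O((\log m\log\frac1\delta)^{1/4}(\e n)^{-1/2})$ in any dimension $d$. We also determine the minimax excess, up to universal constants, for all $m,n,d$, all $\e\le1$ and all $0\le\delta\le n^{-2}$. In particular, the optimal dimension-free exponent is $1/2$ under approximate privacy and $1/3$ under pure privacy. Our polynomial-time algorithm releases the discrepancy of every reweighting at once. It therefore also reduces global minimization of the non-convex single-stage objective to a computation on released data.
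\end{abstract}

\section{Introduction}

A learner often has many labeled examples from a domain other than the one it cares about. These examples may be public, while the examples from the target domain are unlabeled and sensitive. The learner must then use the sensitive examples to correct for the shift between the domains without revealing them. We ask how much accuracy is lost when this correction is made under differential privacy \cite{DMNS06}.

The shift is commonly measured by the \emph{discrepancy} of Mansour, Mohri and Rostamizadeh \cite{MMR09}. For regression, Cortes and Mohri \cite{CM14} proposed a two-stage method: reweight the source sample to minimize its discrepancy to the target sample, then fit the weighted sample. Bassily, Mohri and Suresh \cite{BMS22} made this method private. With $m$ public and $n$ private points, their Frank-Wolfe and Mirror-Descent algorithms have excess discrepancy $\widetilde O((\e n)^{-1/3})$ and $\widetilde O(m^{1/4}(\e n)^{-1/2})$. We know of no later improvement of these dimension-free bounds, and of no lower bound. The follow-up \cite{BCMM24} treats labeled target data and a different objective.

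General tools cover special cases. Perturbing the target covariance \cite{DTTZ14,dN25} gives an error polynomial in the dimension $d$. The projection mechanism \cite{NTZ13} has a dimension-free square-root rate, but it approximates a Euclidean projection. That projection need not minimize the discrepancy unless some reweighting matches the target exactly.

We determine the optimal rate. Write $N=\e n$, $L=\log(1/\delta)$ and $\phi(k)=\min\{k,\sqrt{kL}\}$, with $L=\infty$ when $\delta=0$. Our main result, Theorem~\ref{th:main}, is that for $\e\le1$ and $0\le\delta\le n^{-2}$ the minimax excess discrepancy is within universal constant factors of
\begin{equation}\label{eq:rate}
\cR=\min\Bigg\{1,\ \frac{\phi(\min\{m,d\})}{N},\ \bigg(\frac{\log(e+m/N^{2/3})}{N}\bigg)^{1/3},\ \frac{\big[L\log(e+m\sqrt L/N)\big]^{1/4}}{\sqrt N}\Bigg\}.
\end{equation}
The last term improves both bounds of \cite{BMS22}: it has the better exponent of $N$ together with a logarithmic dependence on $m$. The third term shows that their cube-root rate is achievable even under pure privacy, where it is optimal.

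Sections~\ref{sec:prelim} and~\ref{sec:background} fix the setting and recall known guarantees. Section~\ref{sec:approx} develops two approximations of the discrepancy. The first is a Moreau envelope, whose Gibbs distribution we show to be as private as the Gaussian mechanism. The second is a random projection that preserves the discrepancy of all reweightings simultaneously. Section~\ref{sec:two} turns these into algorithms and states the matching lower bound.

Section~\ref{sec:single} treats the single-stage objective, in which the weights and the predictor are chosen jointly. Here \cite{BMS22} find an approximate stationary point. We approximate the global minimum, at the optimal rate when the public sample is large.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m,n\ge2$, $d\ge1$, $0<\e\le1$ and $0\le\delta\le1/4$, so that $L>1$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Inputs lie in the Euclidean unit ball of $\Rset^d$. For a ball of radius $r$, all discrepancies are multiplied by $r^2$.

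\paragraph{Learning scenario:} The learner has a public labeled sample $S=((x_i,y_i))_{i\le m}$ and a private unlabeled sample $T=(z_1,\dots,z_n)$. It uses the squared loss and linear predictors $x\mapsto\langle w,x\rangle$ with $\|w\|\le\Lambda$. A reweighting of $S$ is a point $q$ of the probability simplex $\Delta_m\subset\Rset^m$.

\paragraph{Matrix definitions:} On the space $\Sset_d$ of symmetric $d\times d$ matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Put
\[
\Sigma_T=\frac1n\sum_{j=1}^n z_jz_j^\top,\qquad A(q)=\sum_{i=1}^m q_ix_ix_i^\top,\qquad D_T(q)=\|\Sigma_T-A(q)\|_2 .
\]
Positive semidefinite matrices satisfy $\|X-X'\|_2\le\max\{\|X\|_2,\|X'\|_2\}$, so $0\le D_T\le1$.

\paragraph{Discrepancy notions:} The discrepancy between $T$ and $q$ is
\[
\max_{\|w\|,\|w'\|\le\Lambda}\Big|\frac1n\sum_j\langle w-w',z_j\rangle^2-\sum_iq_i\langle w-w',x_i\rangle^2\Big|=4\Lambda^2D_T(q),
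\]
as observed in \cite{MMR09}. We therefore work with $D_T$. Given a public, continuous, convex regularizer $g:\Delta_m\to\Rset$, define
\[
J_T(q)=D_T(q)+g(q),\qquad \exc_T(q)=J_T(q)-\min_{\Delta_m}J_T .
\]

\paragraph{Differential privacy:} Samples $T,T'$ are neighbors if they differ in one point. An algorithm $\mathcal A$, which may depend on $S$, is $(\e,\delta)$-private if $\Pr[\mathcal A(T)\in O]\le e^\e\Pr[\mathcal A(T')\in O]+\delta$ for all neighbors and all measurable $O$. Neighbors satisfy
\begin{equation}\label{eq:sens}
\|\Sigma_T-\Sigma_{T'}\|_2\le\frac1n,\qquad\|\Sigma_T-\Sigma_{T'}\|_F\le\frac{\sqrt2}n,\qquad\|\Sigma_T-\Sigma_{T'}\|_*\le\frac2n .
\end{equation}
The \emph{minimax excess discrepancy} is
\[
\cE=\sup_S\ \inf_{\mathcal A\ (\e,\delta)\text{-private}}\ \sup_T\ \Big(\E\,D_T(\mathcal A(T))-\min_{\Delta_m}D_T\Big).
\]

\section{Background on private discrepancy minimization}\label{sec:background}

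The learning bounds recalled in \cite[Section 3]{BMS22} control the target loss of $w$ by
\begin{equation}\label{eq:F}
F_T(q,w)=\sum_{i=1}^mq_i(\langle w,x_i\rangle-y_i)^2+4\Lambda^2D_T(q),
\end{equation}
plus terms that depend on neither $q$ nor $w$. A two-stage algorithm minimizes the second term over $q$ and then the first over $w$. Only the choice of $q$ uses $T$. The two-stage guarantees of \cite{BMS22} bound $D_T(\h q)-D_T(q^*)-\frac\lambda2\|q^*\|^2$, where $q^*$ minimizes $D_T$. This quantity is at most $\exc_T(\h q)$ for $g(q)=\frac\lambda2\|q\|^2$, so our bounds apply to it.

In low dimension one can add noise to $\Sigma_T$. The next lemma records the Gaussian mechanism \cite{DTTZ14} and the nuclear-norm case of the mechanism of \cite{HT10}, whose spectral error was determined by d'Orsi and Novikov \cite{dN25}. Appendix~\ref{app:background} proves it in the form we need.

\begin{lemma}\label{lem:noise}
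For data in the unit ball of $\Rset^k$, releasing $\Sigma_T+Z$ is $(\e,\delta)$-private for either of the following laws of $Z$. Each bound holds with probability at least $1-e^{-t}$ for every $t>0$, and also in expectation with $t=0$.
\begin{enumerate}
\item Gaussian noise, for $\delta>0$: $Z=\sigma(G+G^\top)/2$, where $\sigma=3\sqrt L/N$ and $G$ is a $k\times k$ standard Gaussian matrix. Then $\|Z\|_2\le\sigma(2\sqrt k+\sqrt{2t})$.
\item Nuclear noise: $Z$ has density proportional to $\exp(-N\|Z\|_*/2)$ on $\Sset_k$. Then $\|Z\|_2\le8(2k+t)/N$.
\end{enumerate}
In particular, one of the two laws has $\E\|Z\|_2\le16\phi(k)/N$.
\end{lemma}

\section{Discrepancy analysis and approximations}\label{sec:approx}

\subsection{Smooth approximation by a Moreau envelope}

The softmax approximation of \cite{BMS22} smooths the spectral norm. We instead smooth the whole constrained problem, jointly in the target matrix and the weighted source matrix. Let $\cY\subseteq\Sset_d$ be the span of the matrices $x_ix_i^\top$, with the Frobenius inner product and its Lebesgue measure. Fix $\sigma,\kappa>0$. For $\Sigma\in\Sset_d$ and $Y\in\cY$, define
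\begin{equation}\label{eq:V}
V(\Sigma,Y)=\min_{X\in\Sset_d,\ q\in\Delta_m}\bigg\{\frac{\|\Sigma-X\|_F^2+\|Y-A(q)\|_F^2}{2\sigma^2}+\kappa\|X-A(q)\|_2+\kappa g(q)\bigg\}.
\end{equation}
Let $p_\Sigma$ be the probability density on $\cY$ proportional to $e^{-V(\Sigma,\cdot)}$. Whatever the value of $\kappa$, these densities are as hard to distinguish as Gaussians with mean $\Sigma$ and variance $\sigma^2$.

\begin{theorem}\label{th:renyi}
For all $\Sigma,\Sigma'\in\Sset_d$ and $s>0$,
\begin{equation}\label{eq:renyi}
\int p_\Sigma^{1+s}\,p_{\Sigma'}^{-s}\le\exp\bigg(\frac{s(1+s)\|\Sigma-\Sigma'\|_F^2}{2\sigma^2}\bigg).
\end{equation}
\end{theorem}

Gopi, Lee and Liu \cite{GLL22} obtained Gaussian privacy for the exponential mechanism \cite{MT07} from strong convexity in the output. Our proof, in Appendix~\ref{app:renyi}, uses joint convexity in the input and the output, together with smoothness in the input.

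To recover weights from $Y$, let $\h q(Y)$ be the minimizer of least norm of
\begin{equation}\label{eq:decode}
\psi_Y(q)=\frac{\|Y-A(q)\|_F^2}{2\sigma^2}+\kappa g(q),\qquad q\in\Delta_m .
\end{equation}
This step does not use $T$. For real $x\in[1,m]$ put $h_x=x\log(em/x)$. This is increasing in $x$, and $h_m=m$. Define
\begin{equation}\label{eq:H}
H=\min\Big\{2m,\ \min_{j\in[m]}\Big(2h_j+\frac1{2j\sigma^2}\Big)\Big\}.
\end{equation}

\begin{theorem}\label{th:moment}
If $Y\sim p_{\Sigma_T}$, then $\E\exp\big(\frac\kappa2\exc_T(\h q(Y))\big)\le\exp\big(\frac12(\kappa^2\sigma^2+H)\big)$.
\end{theorem}

Appendix~\ref{app:moment} contains the proof.

\subsection{Low-dimensional approximation}

Let $\Phi$ be a $k\times d$ matrix of independent $\mathcal N(0,1/k)$ entries, and let $\pi(x)=\Phi x/\max\{1,\|\Phi x\|\}$. Define $\Sigma_T^\pi$, $A^\pi$ and $D_T^\pi$ by applying $\pi$ to every public and private point.

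\begin{theorem}\label{th:proj}
For all $S$, $T$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\sup_{q\in\Delta_m}|D_T^\pi(q)-D_T(q)|\le C\sqrt{\frac{\log(2m)+t}{k}} .
\]
The same bound with $t=0$ holds in expectation.
\end{theorem}

The projected data do not determine $\Sigma_T$. They only retain its distances to the public matrices $A(q)$, which is all that adaptation uses. The proof, in Appendix~\ref{app:proj}, adapts the duality argument behind terminal embeddings \cite{MMMR18,NN19}.

\section{Two-stage private adaptation algorithms}\label{sec:two}

We first state the main result, and then the algorithms behind it.

\begin{theorem}\label{th:main}
Let $\cR$ be given by \eqref{eq:rate}.
\begin{enumerate}
\item For every $S$ and every continuous convex $g$, there is an $(\e,\delta)$-private algorithm whose output satisfies $\E\exc_T(\h q)\le C\cR$ for all $T$.
\item If $\delta\le n^{-2}$, then $\cE\ge c\cR$.
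\end{enumerate}
Hence $\cE\asymp\cR$ for all $m,n\ge2$, $d\ge1$, $0<\e\le1$ and $0\le\delta\le n^{-2}$.
\end{theorem}

For example, when $m,d\ge N^2$ the theorem gives
\[
\cE\asymp\min\bigg\{1,\ \Big(\frac{\log m}{N}\Big)^{1/3},\ \frac{(L\log m)^{1/4}}{\sqrt N}\bigg\}.
\]
The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. The lower bound places a mean estimation problem in the first column of $\Sigma_T$. The upper bound combines Lemma~\ref{lem:noise}, the usual exponential mechanism, and the following algorithm.

\begin{alg}[Envelope sampling]\label{alg:env}
The parameters are $\e$, $\delta>0$ and $\beta\in(0,1]$.
\begin{enumerate}
\item Set $\sigma=3\sqrt L/N$ and $\kappa=\sqrt{H+2\log(1/\beta)}/\sigma$, with $H$ as in \eqref{eq:H}.
\item Draw $Y\sim p_{\Sigma_T}$ and return $\h q=\h q(Y)$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{th:env}
Algorithm~\ref{alg:env} is $(\e,\delta)$-private. With probability at least $1-\beta$, its output satisfies $\exc_T(\h q)\le2\sigma\sqrt{H+2\log(1/\beta)}$. For $\beta=1$,
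\[
\E\exc_T(\h q)\le\min\bigg\{\frac{9\sqrt{mL}}N,\ \min_{j\in[m]}\Big(\frac{9\sqrt{h_jL}}N+\frac2{\sqrt j}\Big)\bigg\}.
\]
\end{theorem}

Algorithm~\ref{alg:env} draws one exact sample from a log-concave density in dimension at most $m$. We make no claim about its running time. The next algorithm is explicit, and it releases the entire objective.

\begin{alg}[Discrepancy release]\label{alg:sketch}
The parameters are a dimension $k$ and one of the noise laws of Lemma~\ref{lem:noise}.
\begin{enumerate}
\item Draw $\Phi$, and independently draw the noise $Z\in\Sset_k$.
\item Publish $\Phi$ and $\h\Sigma=\Sigma_T^\pi+Z$. These define the function $\h D(q)=\|\h\Sigma-A^\pi(q)\|_2$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{th:sketch}
Algorithm~\ref{alg:sketch} is $(\e,\delta)$-private. Let $\beta\in(0,1/2]$ and $\ell=\log(m/\beta)$. Put $\alpha=(L\ell)^{1/4}/\sqrt N$ for Gaussian noise and $\alpha=(\ell/N)^{1/3}$ for nuclear noise. If $\alpha<1$ and $k=\lceil\ell/\alpha^2\rceil$, then with probability at least $1-\beta$,
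\[
\gamma:=\sup_{q\in\Delta_m}|\h D(q)-D_T(q)|\le C\alpha .
\]
Moreover $\E\gamma\le C\alpha$. If $\alpha\ge1$, the function $\h D=0$ has the same guarantees.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:algs}. Any $\tau$-approximate minimizer of $\h D+g$ has excess at most $2\gamma+\tau$. With Gaussian noise, the release needs only Gaussian sampling and matrix arithmetic, with $k\le\lceil N\sqrt\ell\,\rceil$. Minimizing $\h D(q)+\frac\lambda2\|q\|^2$ is then a semidefinite program. This improves both two-stage theorems of \cite{BMS22} in polynomial time, and $\lambda$ can be varied at no further privacy cost.

Random projection followed by noise has been used to release Euclidean distances \cite{KKMM13} and linear queries \cite{Nik23}, and linear sketches underlie the pure-privacy algorithms of \cite{CSS26}. What Algorithm~\ref{alg:sketch} needs in addition is the uniform spectral guarantee of Theorem~\ref{th:proj}.

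\section{Single-stage private adaptation algorithm}\label{sec:single}

The objective $F_T$ in \eqref{eq:F} is convex in each of $q$ and $w$, but not jointly convex. A uniform release of $D_T$ makes this irrelevant to privacy. Define
\[
\cR^+=\min\bigg\{1,\ \frac{\phi(d)}N,\ \Big(\frac{\log 2m}N\Big)^{1/3},\ \frac{(L\log2m)^{1/4}}{\sqrt N}\bigg\}.
\]
According to which term is smallest, take $\h D=0$, take $\h D(q)=\|\Sigma_T+Z-A(q)\|_2$ with $Z$ from Lemma~\ref{lem:noise}, or run Algorithm~\ref{alg:sketch} with $\beta=1/2$. In every case the uniform error $\gamma$ has $\E\gamma\le C\cR^+$. Let $\h F$ be \eqref{eq:F} with $\h D$ in place of $D_T$. Below, $(q,w)$ ranges over $q\in\Delta_m$ and $\|w\|\le\Lambda$.

\begin{corollary}\label{cor:single}
The function $\h F$ is an $(\e,\delta)$-private release, and the following hold.
\begin{enumerate}
\item A global minimizer $(\h q,\h w)$ of $\h F$ satisfies $\E F_T(\h q,\h w)-\min F_T\le C\Lambda^2\cR^+$.
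\item For $\tau>0$, solving $O(1+(\max_iy_i^2+\Lambda^2(1+\gamma))/\tau)$ convex programs yields a pair at which no change of $q$ alone, or of $w$ alone, lowers $F_T$ by more than $8\Lambda^2\gamma+\tau$.
\item If $\delta\le n^{-2}$, no $(\e,\delta)$-private algorithm achieves a worst-case bound below $c\Lambda^2\cR$ in part~1. Furthermore, $\cR^+\le C\cR$ if $m\ge N^2$, and $\cR^+\le\cR\log^{1/3}(2m)$ if $m\ge\min\{d,N\}$.
\end{enumerate}
\end{corollary}

See Appendix~\ref{app:single} for the proof. The single-stage algorithm of \cite{BMS22} has stationarity gap $\widetilde O(\mu^{3/4}/\sqrt N)$ for a surrogate of accuracy $\widetilde O(1/\mu)$. Their choice of $\mu$ gives the property in part~2 at accuracy $\widetilde O(N^{-2/7})$, which we improve to $\widetilde O(N^{-1/2})$. Part~1 concerns accuracy only: we do not give an efficient method for minimizing $\h F$ globally.

\section{Conclusion}

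We determined the cost of privacy in discrepancy minimization up to universal constants, under both pure and approximate privacy. When the public sample is large, releasing the discrepancy of every reweighting costs no more than finding one good reweighting, so the single-stage and two-stage problems have the same rate. Our single-stage bounds need not match when $m<\min\{d,\e n\}$.

\appendix

\section{Background on covariance perturbation}\label{app:background}

We use the standard conversion from R\'enyi bounds to privacy \cite{BS16}.

\begin{lemma}\label{lem:convert}
Let $\delta>0$. If positive densities $p_\Sigma$ satisfy \eqref{eq:renyi} with $\sigma=3\sqrt L/N$, then sampling from $p_{\Sigma_T}$ is $(\e,\delta)$-private.
\end{lemma}
\begin{proof}
Let $p,p'$ be the densities for two neighbors. By \eqref{eq:sens}, the exponent in \eqref{eq:renyi} is at most $s(1+s)\e^2/(9L)$. Markov's inequality with $s=3L/\e$ gives
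\[
\Pr_{Y\sim p}[p(Y)>e^\e p'(Y)]\le\exp\Big(\frac{s(1+s)\e^2}{9L}-s\e\Big)=e^{\e/3-2L}\le\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The matrix $(G+G^\top)/2$ is a standard Gaussian vector of $(\Sset_k,\|\cdot\|_F)$. So \eqref{eq:renyi} holds with equality for the law of $\Sigma+Z$, and Lemma~\ref{lem:convert} applies. The error bound follows from $\E\|G\|_2\le2\sqrt k$ and Gaussian concentration.

Nuclear noise is $(\e,0)$-private by \eqref{eq:sens} and the triangle inequality. Put $W=NZ/2$. By the inequalities of Markov and Jensen, it suffices to prove $\E e^{\|W\|_2/4}\le e^{2k}$. For $k=1$ the left side is $4/3$, so let $k\ge2$.

By Weyl's integration formula, the unordered eigenvalues of $W$ have density proportional to $\prod_{i<l}|\lambda_i-\lambda_l|\,e^{-\sum_i|\lambda_i|}$. Given the others, $\lambda_i$ therefore has density proportional to $P(x)e^{-|x|}$, where $P(x)=\prod_{l\ne i}|x-\lambda_l|$. If $U$ is uniform on $[-k,k]$, then $\E\log|U-a|\ge\E\log|U|=\log k-1$ for every $a$. Jensen's inequality gives
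\[
\int P(x)e^{-|x|}dx\ge2k\,(k/e)^{k-1}e^{-k/2}.
\]
Let $s_i$ be the average of $|\lambda_l|$ over $l\ne i$. By the AM--GM inequality,
\[
P(x)\le(|x|+s_i)^{k-1}\le(4k/e)^{k-1}e^{(|x|+s_i)/4}.
\]
Since $\int e^{-|x|/4}dx=8$, the two displays give $\E e^{|\lambda_i|/2-s_i/4}\le4^ke^{k/2}/k\le e^{2k}/k$. For the eigenvalue of largest modulus, $|\lambda_i|/2-s_i/4\ge\|W\|_2/4$. Summing over $i$ finishes the proof.
\end{proof}

\section{Approximations of the discrepancy}

In this appendix $K=A(\Delta_m)\subset\cY$, and $\dist$ is the Frobenius distance.

\subsection{Proof of Theorem~\ref{th:renyi}}\label{app:renyi}

The function $V$ is finite and at least $\dist(Y,K)^2/(2\sigma^2)+\kappa\min g$. Hence $I(\Sigma)=\int_\cY e^{-V(\Sigma,Y)}dY$ is finite and positive. We use two properties of $V$.

First, the expression in braces in \eqref{eq:V} is jointly convex in $(\Sigma,Y,X,q)$, so $V$ is jointly convex. Marginals of log-concave functions are log-concave \cite{Pre73}, so $I$ is log-concave.

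Second, for fixed $Y$, the function $V(\Sigma,Y)-\|\Sigma\|_F^2/(2\sigma^2)$ is a minimum of affine functions of $\Sigma$, and is therefore concave.

Let $\Sigma''=\Sigma+s(\Sigma-\Sigma')$, so that $\Sigma=(\Sigma''+s\Sigma')/(1+s)$. Expanding the squares gives
\[
\|\Sigma''\|_F^2+s\|\Sigma'\|_F^2-(1+s)\|\Sigma\|_F^2=s(1+s)\|\Sigma-\Sigma'\|_F^2 .
\]
Let $\rho$ denote the exponent in \eqref{eq:renyi}. By the second property,
\[
(1+s)V(\Sigma,Y)-sV(\Sigma',Y)\ge V(\Sigma'',Y)-\rho .
\]
Integrating over $Y$ and then using the first property, we get
\[
\int p_\Sigma^{1+s}p_{\Sigma'}^{-s}\le e^{\rho}\,\frac{I(\Sigma'')\,I(\Sigma')^s}{I(\Sigma)^{1+s}}\le e^\rho .
\]
This is \eqref{eq:renyi}.\qed

\subsection{Proof of Theorem~\ref{th:moment}}\label{app:moment}

We need two classical facts. The first is Maurey's sampling argument \cite{Pis81}.

\begin{lemma}\label{lem:maurey}
For $j\in[m]$, let $Q_j=\{q\in\Delta_m: jq\in\mathbb Z^m\}$. Then $|Q_j|\le e^{2h_j}$. For every $q\in\Delta_m$ and $Y\in\cY$, some $\bar q\in Q_j$ satisfies $\|Y-A(\bar q)\|_F^2\le\|Y-A(q)\|_F^2+1/j$.
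\end{lemma}
\begin{proof}
We have $|Q_j|=\binom{m+j-1}j\le(2em/j)^j\le e^{2h_j}$. Let $\bar q$ be the empirical distribution of $j$ independent draws from $q$. Then $\E A(\bar q)=A(q)$ and $\E\|A(\bar q)-A(q)\|_F^2\le1/j$, so the inequality holds in expectation.
\end{proof}

\begin{lemma}\label{lem:dilate}
Let $f$ be convex on a convex set $\Omega$ of dimension $p$, and let $Y$ have density proportional to $e^{-f}$ on $\Omega$. Then $\E e^{(f(Y)-f(y_0))/2}\le2^p$ for every $y_0\in\Omega$.
\end{lemma}
\begin{proof}
By convexity, $\int_\Omega e^{-(f(y)+f(y_0))/2}dy\le\int_\Omega e^{-f((y+y_0)/2)}dy\le2^p\int_\Omega e^{-f}$.
\end{proof}

Let $q^*$ minimize $J_T$, put $J^*=J_T(q^*)$, and write $\h q=\h q(Y)$. We claim that
\begin{equation}\label{eq:sandwich}
\frac{\dist(Y,K)^2}{2\sigma^2}+\kappa J_T(\h q)-\kappa^2\sigma^2\ \le\ V(\Sigma_T,Y)\ \le\ \frac{\|Y-A(q^*)\|_F^2}{2\sigma^2}+\kappa J^* .
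\end{equation}
The upper bound is the choice $(X,q)=(\Sigma_T,q^*)$ in \eqref{eq:V}. For the lower bound, fix $(X,q)$ and put $a=\|\Sigma_T-X\|_F$ and $b=\|A(q)-A(\h q)\|_F$. For $t\in(0,1)$,
\[
\psi_Y(\h q)\le\psi_Y((1-t)\h q+tq)\le(1-t)\psi_Y(\h q)+t\psi_Y(q)-t(1-t)\frac{b^2}{2\sigma^2}.
\]
Dividing by $t$ and letting $t\to0$ gives $\psi_Y(q)\ge\psi_Y(\h q)+b^2/(2\sigma^2)$. Also $\|X-A(q)\|_2\ge D_T(\h q)-a-b$. So the expression in braces in \eqref{eq:V} is at least
\[
\frac{\|Y-A(\h q)\|_F^2}{2\sigma^2}+\kappa J_T(\h q)+\Big(\frac{a^2}{2\sigma^2}-\kappa a\Big)+\Big(\frac{b^2}{2\sigma^2}-\kappa b\Big).
\]
Each of the last two terms is at least $-\kappa^2\sigma^2/2$, which proves \eqref{eq:sandwich}.

Let $p=\dim\cY\le m$. The upper bound in \eqref{eq:sandwich} gives $I(\Sigma_T)\ge e^{-\kappa J^*}(2\pi\sigma^2)^{p/2}$. The lower bound then gives
\[
\E e^{\kappa\exc_T(\h q)}\le e^{\kappa^2\sigma^2}(2\pi\sigma^2)^{-p/2}\int_\cY e^{-\dist(Y,K)^2/(2\sigma^2)}dY .
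\]
The normalized integral is the Wills functional of a dilate of $K$ \cite{Had75}. By Lemma~\ref{lem:maurey}, its integrand is at most $e^{1/(2j\sigma^2)}\sum_{\bar q\in Q_j}e^{-\|Y-A(\bar q)\|_F^2/(2\sigma^2)}$. Hence, for each $j\in[m]$,
\[
\big(\E e^{\kappa\exc_T(\h q)/2}\big)^2\le\E e^{\kappa\exc_T(\h q)}\le\exp\Big(\kappa^2\sigma^2+2h_j+\frac1{2j\sigma^2}\Big).
\]
Finally, \eqref{eq:sandwich} implies $\kappa\exc_T(\h q)\le V(\Sigma_T,Y)-V(\Sigma_T,A(q^*))+\kappa^2\sigma^2$. Lemma~\ref{lem:dilate} thus gives $\E e^{\kappa\exc_T(\h q)/2}\le e^{m+\kappa^2\sigma^2/2}$. These bounds cover both terms of \eqref{eq:H}.\qed

\subsection{Proof of Theorem~\ref{th:proj}}\label{app:proj}

Equip $\Rset^m\times\Rset^n$ with the norm $\|(a,b)\|_\circ=\|a\|_\infty+\|b\|_1/n$. Its dual unit ball is $\Omega=\{(\lambda,\mu):\|\lambda\|_1\le1,\ \|\mu\|_\infty\le1/n\}$. Define
\[
U=\Big\{\sum_i\lambda_ix_i+\sum_j\mu_jz_j:(\lambda,\mu)\in\Omega\Big\},\qquad \xi=\sup_{u\in U}\big|\|\Phi u\|-\|u\|\big|,
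\]
and put $\xi'=\frac1n\sum_j(\|\Phi z_j\|-1)_+$ and $\eta=2\xi+\xi'$.

\emph{The error is at most $2\eta$.} Consider the compact convex set
\[
P=\big\{\big((\langle v,x_i\rangle)_{i\le m},(\langle v,z_j\rangle)_{j\le n}\big):\|v\|\le1\big\},
\]
and the set $P^\pi$ built in the same way from the projected points. Both lie in $[-1,1]^{m+n}$. Their support functions at $(\lambda,\mu)$ are
\[
\Big\|\sum_i\lambda_ix_i+\sum_j\mu_jz_j\Big\|\qquad\text{and}\qquad\Big\|\sum_i\lambda_i\pi(x_i)+\sum_j\mu_j\pi(z_j)\Big\|.
\]
We have $\|\pi(x)-\Phi x\|=(\|\Phi x\|-1)_+$, and this is at most $\xi$ for $x=x_i\in U$. So the support functions differ by at most $\eta$ on $\Omega$. By separation, every point of either set is within $\|\cdot\|_\circ$-distance $\eta$ of the other set.

Now $D_T(q)$ and $D_T^\pi(q)$ are the maxima over $P$ and $P^\pi$ of the same function,
\[
(a,b)\mapsto\Big|\frac1n\sum_jb_j^2-\sum_iq_ia_i^2\Big| .
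\]
For every $q\in\Delta_m$, this function is $2$-Lipschitz for $\|\cdot\|_\circ$ on $[-1,1]^{m+n}$. Hence $\sup_q|D_T^\pi(q)-D_T(q)|\le2\eta$.

\emph{Bounding $\eta$.} The matrix deviation inequality \cite{LMPV17} states that, for any bounded $U\subset\Rset^d$ and a standard Gaussian vector $\zeta$,
\[
\E\sup_{u\in U}\big|\|\Phi u\|-\|u\|\big|\le\frac C{\sqrt k}\,\E\sup_{u\in U}|\langle\zeta,u\rangle| .
\]
For our set, the last supremum equals $\max_i|\langle\zeta,x_i\rangle|+\frac1n\sum_j|\langle\zeta,z_j\rangle|$, whose mean is at most $\sqrt{2\log(2m)}+1$. Also $\E\xi'\le\E|\chi_k^2/k-1|\le\sqrt{2/k}$. Thus $\E\eta\le C\sqrt{\log(2m)/k}$. Since $U$ has radius at most $2$, $\eta$ is a $5/\sqrt k$-Lipschitz function of the standard Gaussian matrix $\sqrt k\,\Phi$. Gaussian concentration gives $\eta\le\E\eta+5\sqrt{2t/k}$ with probability at least $1-e^{-t}$.\qed

\section{Two-stage upper bounds}\label{app:upper}

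\subsection{Guarantees of the algorithms}\label{app:algs}

\begin{proof}[Proof of Theorem~\ref{th:env}]
Privacy follows from Theorem~\ref{th:renyi}, Lemma~\ref{lem:convert} and post-processing. By Theorem~\ref{th:moment} and Markov's inequality, with probability at least $1-\beta$,
\[
\exc_T(\h q)\le\kappa\sigma^2+\frac{H+2\log(1/\beta)}\kappa=2\sigma\sqrt{H+2\log(1/\beta)} .
\]
For $\beta=1$, Jensen's inequality gives $\E\exc_T(\h q)\le2\sigma\sqrt H$. Now substitute \eqref{eq:H} and use $6\sqrt2\le9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sketch}]
The matrix $\Phi$ is independent of the data, and for each $\Phi$ the points $\pi(z_j)$ lie in the unit ball. So Lemma~\ref{lem:noise} gives privacy. We have $\gamma\le\sup_q|D^\pi_T(q)-D_T(q)|+\|Z\|_2$. If $\alpha<1$, then $1<\ell\le k\le2\ell/\alpha^2$. Apply Theorem~\ref{th:proj} and Lemma~\ref{lem:noise} with $t=\log(2/\beta)\le\ell$. The first term is at most $C\sqrt{\ell/k}\le C\alpha$. The second is $O(\sqrt{kL}/N)$ for Gaussian noise and $O(k/N)$ for nuclear noise, which is $O(\alpha)$ in both cases. The same computation bounds the expectation. If $\alpha\ge1$, use $0\le D_T\le1$.
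\end{proof}

For pure privacy we use the exponential mechanism \cite{MT07}, over the simplex as in \cite{BST14} and over a net.

\begin{lemma}\label{lem:pure}
There is an $(\e,0)$-private algorithm with $\E\exc_T(\h q)\le3m/N$. For each $j\in[m]$, there is one with $\E\exc_T(\h q)\le4h_j/N+2/\sqrt j$.
\end{lemma}
\begin{proof}
By \eqref{eq:sens}, sampling with weights $e^{-NJ_T(q)/2}$ against a public base measure is $(\e,0)$-private. For Lebesgue measure on $\Delta_m$, Lemma~\ref{lem:dilate} and Jensen's inequality give $\E\exc_T(\h q)\le4m\log(2)/N\le3m/N$.

For the second bound, replace each $\bar q\in Q_j$ by a minimizer of $g$ over $\{q\in\Delta_m:\|A(q)-A(\bar q)\|_F\le j^{-1/2}\}$. Call the resulting public set $Q$. By Lemma~\ref{lem:maurey} with $Y=A(q^*)$, one of these regions contains the minimizer $q^*$ of $J_T$. So $\min_QJ_T\le J_T(q^*)+2/\sqrt j$. Sampling against counting measure on $Q$ gives $\E e^{N(J_T(\h q)-\min_QJ_T)/2}\le|Q|\le e^{2h_j}$. Jensen's inequality finishes the proof.
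\end{proof}

\subsection{A second expression for the rate}

Both parts of Theorem~\ref{th:main} are proved in terms of
\[
a_j=\frac{\phi(\min\{d,h_j\})}N,\qquad\cR_0=\max_{j\in[m]}\min\{j^{-1/2},a_j\}.
\]

\begin{lemma}\label{lem:rate}
$\cR_0\asymp\cR$.
\end{lemma}
\begin{proof}
For $s\in\{1,\frac12\}$ and $\tau>0$, put $R(s,\tau)=\max_{j\in[m]}\min\{j^{-1/2},\tau h_j^s\}$. Then
\begin{equation}\label{eq:split}
\cR_0=\min\big\{\phi(d)/N,\ R(1,1/N),\ R(\tfrac12,\sqrt L/N)\big\},
\end{equation}
with the last entry omitted if $\delta=0$. Here ``$\le$'' is immediate, and ``$\ge$'' follows by taking the larger of the two maximizing indices.

Let $x_0=\tau^{-2/(2s+1)}$, $\ell=\log(e+m/x_0)$ and $\rho=(\tau\ell^s)^{1/(2s+1)}$. By \eqref{eq:split}, it suffices to show that $R(s,\tau)\asymp\min\{1,\tau m^s,\rho\}$. Put $x=\rho^{-2}$. Then $x_0/\ell\le x\le x_0$ and $\tau(x\ell)^s=\rho$.

\emph{Case $x<1$.} Here $\rho>1$ and $\tau\ell^s>1$. If $\tau<1$, then $\ell\le\log(e+m)\le h_1$. So $\tau h_1^s\ge1$ whether or not $\tau<1$, and both sides equal $1$.

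\emph{Case $x>m$.} Here $\tau m^s\le\rho<m^{-1/2}$, and both sides equal $\tau m^s$.

\emph{Case $1\le x\le m$.} Since $m/x\ge\max\{1,m/x_0\}$, we have $\ell\le2\log(em/x)$. Also $\log(em/x)\le1+\log\ell+\log(m/x_0)\le2\ell$. Hence $\rho/2\le\tau h_x^s\le2\rho$. Treating $j\le x$ and $j\ge x$ separately gives $R(s,\tau)\le2\rho$, while $j=\lceil x\rceil$ gives $R(s,\tau)\ge\rho/2$. Finally $\rho\le1$ and $\rho\le2\tau m^s$, so $\min\{1,\tau m^s,\rho\}\asymp\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}, part 1}

Returning a minimizer of $g$ gives excess at most $1$. By Lemma~\ref{lem:noise}, minimizing $\|\Sigma_T+Z-A(q)\|_2+g(q)$ gives expected excess at most $32\phi(d)/N$. Together with Theorem~\ref{th:env} and Lemma~\ref{lem:pure}, this shows that each of the bounds
\[
1,\qquad32a_m,\qquad32a_j+2j^{-1/2}\quad(j\in[m])
\]
is achieved by an $(\e,\delta)$-private algorithm. The choice among them does not depend on $T$.

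If $a_m\le m^{-1/2}$, then $a_m\le\cR_0$ and we use the second bound. Otherwise let $j$ be the least index with $a_j>j^{-1/2}$, so that $j^{-1/2}\le\cR_0$. If $j=1$, we use the first bound. If $j>1$, then $h_j\le2h_{j-1}$ gives $a_j\le2a_{j-1}\le2\cR_0$, and the third bound is at most $66\cR_0$. Lemma~\ref{lem:rate} finishes the proof.\qed

\section{The lower bound}\label{app:lower}

Throughout this appendix, $\delta\le n^{-2}$.

\subsection{Two estimation bounds}

The first bound handles small parameter values.

\begin{lemma}\label{lem:count}
$\cE\ge\frac1{32}\min\{1,1/N\}$.
\end{lemma}
\begin{proof}
Let $x_1$ be a unit vector and let all other public points be $0$. Put $t=\lfloor\min\{n/2,1/\e\}\rfloor\ge1$. Let $T$ consist of zeros, and let $T'$ consist of $t$ copies of $x_1$ and $n-t$ zeros. Both have minimum discrepancy $0$, and $D_T(q)+D_{T'}(q)\ge t/n$ for all $q$.

Apply the definition of privacy to an event and to its complement. This shows that the outputs on neighbors are within total variation $(e^\e-1+2\delta)/(e^\e+1)\le\e/2+\delta$. The outputs on $T$ and $T'$ are therefore within $t(\e/2+\delta)\le3/4$. So the two expected errors sum to at least $t/(4n)$, and one of them is at least $t/(8n)\ge\frac1{32}\min\{1,1/N\}$.
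\end{proof}

The second is the fingerprinting bound \cite{BUV14,DSSUV15}, combined with the replication idea of Steinke and Ullman \cite{SU16}. We prove a version that is uniform over $0\le\delta\le n^{-2}$.

\begin{lemma}\label{lem:finger}
Let $k\ge100$ and $1\le\nu\le\frac1{100}\min\{n,\phi(k)/\e\}$ be integers. There is an integer $n_0\in[\nu/2,\nu]$ with the following property. For every $(\e,\delta)$-private $M:(\{\pm1\}^k)^{n_0}\to\Rset^k$, some input, with mean $\bar u$, has $\E\|M-\bar u\|>\sqrt k/6$.
\end{lemma}
\begin{proof}
Let $\ell=\min\{k,L\}\ge1$, so that $\nu\e\le\sqrt{k\ell}/100$. Put $s=\min\{\nu,\lceil\ell/(2\e)\rceil\}$, $t=\lfloor\nu/s\rfloor$ and $n_0=st\in[\nu/2,\nu]$. Suppose that $M$ has expected error at most $\sqrt k/6$ on every input. By clipping, we may assume $M\in[-1,1]^k$.

Draw $\theta$ uniformly from $[-1,1]^k$. Given $\theta$, draw $u_1,\dots,u_t\in\{\pm1\}^k$ with independent entries and mean $\theta$. Run $M$ on $s$ copies of each $u_i$, and put $W_i=\langle M,u_i-\theta\rangle$. The polynomial $f_l(\theta)=\E[M_l\mid\theta]$ satisfies
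\[
(1-\theta_l^2)\,\partial_lf_l(\theta)=\E\Big[M_l\sum_i(u_{il}-\theta_l)\ \Big|\ \theta\Big].
\]
Integrating by parts in $\theta_l$ and summing over $l$ gives
\begin{equation}\label{eq:corr}
\sum_i\E W_i=2\,\E\langle M,\theta\rangle\ge2\,\E\langle\bar u,\theta\rangle-2\sqrt k\,\E\|M-\bar u\|\ge\frac{2k}3-\frac k3=\frac k3 .
\end{equation}

Fix $i$. Let $M'$ be the output when all $s$ copies of $u_i$ are replaced by a fixed vector. Given $\theta$, it is independent of $u_i$. So Hoeffding's inequality gives $\Pr[\langle M',u_i-\theta\rangle>x]\le e^{-x^2/(2k)}$ for $x\ge0$. Since $(s-1)\e\le L/2$, we have $e^{(s-1)\e}\delta\le\sqrt\delta\le1/n$. Group privacy, applied conditionally on $\theta,u_1,\dots,u_t$, therefore gives
\[
\Pr[W_i>x]\le\min\{1,e^{s\e-x^2/(2k)}\}+s/n .
\]
As $W_i\le2k$, integrating over $x\in[0,2k]$ yields $\E W_i\le\sqrt{2ks\e}+\sqrt{\pi k/2}+2ks/n$. With \eqref{eq:corr} and $st\le\nu\le n/100$, we obtain
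\[
\frac13\le\sqrt{\frac{2t\nu\e}k}+t\sqrt{\frac\pi{2k}}+0.02 .
\]
If $s=\nu$, then $t=1$ and the right side is at most $\sqrt{0.02}+\sqrt{\pi/200}+0.02<0.3$. Otherwise $t\le2\nu\e/\ell\le\sqrt{k/\ell}/50$, and the right side is at most $0.02+0.026+0.02$. Both cases are contradictory.
\end{proof}

\subsection{Reduction to discrepancy minimization}

\begin{lemma}\label{lem:embed}
If $B,b\ge1$ are integers with $1+B5^b\le m$ and $1+Bb\le d$, then $\cE\ge c\min\{B^{-1/2},\phi(Bb)/N\}$.
\end{lemma}
\begin{proof}
Put $k=Bb$, $\rho=\min\{B^{-1/2},\phi(k)/N\}$ and $\nu=\lfloor n\rho/100\rfloor$. If $k<100$ or $\nu=0$, then $\rho\le100\min\{1,1/N\}$ and Lemma~\ref{lem:count} suffices. Otherwise take $n_0$ from Lemma~\ref{lem:finger} and put $a=n_0/n$. Then $\rho/400\le a\le B^{-1/2}/100$.

\emph{The samples.} Split $\Rset^k$ into $B$ blocks of $b$ coordinates. In each block, choose a $1/2$-net of the unit sphere with at most $5^b$ points. Its convex hull contains the ball of radius $1/2$ of that block, since every unit vector of the block has inner product at least $1/2$ with some net point. Let $v_1,\dots,v_m$ list all the net points, followed by at least one zero vector. With $\omega=1/24$, the public points are
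\[
x_i=(1,\omega v_i)/\sqrt2\in\Rset^{k+1}\subseteq\Rset^d .
\]
Given $u_1,\dots,u_{n_0}\in\{\pm1\}^k$, the private points are $z_j=(1,\omega u_j/\sqrt k)/\sqrt2$ for $j\le n_0$, and $z_j=(1,0)/\sqrt2$ for $j>n_0$. Write $\mu=a\bar u/\sqrt k$ and $v(q)=\sum_iq_iv_i$. Then
\[
\Sigma_T-A(q)=\frac12\begin{pmatrix}0&\omega(\mu-v(q))^\top\\ \omega(\mu-v(q))&\omega^2\big(\Gamma-\sum_iq_iv_iv_i^\top\big)\end{pmatrix},
\]
where $\Gamma=\frac1{nk}\sum_{j\le n_0}u_ju_j^\top$ is positive semidefinite with trace $a$. The first column shows that
\begin{equation}\label{eq:column}
D_T(q)\ge\frac\omega2\|\mu-v(q)\|\qquad\text{for all }q .
\end{equation}

\emph{The optimum is of second order in $\omega$.} Each block of $\mu$ has norm at most $a/\sqrt B$. It is therefore a nonnegative combination of that block's net points with total weight $2a/\sqrt B$. Over all blocks these weights sum to $2a\sqrt B\le1$. Placing the remaining weight on a zero vector gives $q^\circ\in\Delta_m$ with $v(q^\circ)=\mu$. The matrix $\sum_iq_i^\circ v_iv_i^\top$ is positive semidefinite and block diagonal, and each block has trace at most $2a$. Hence $\min D_T\le D_T(q^\circ)\le\omega^2a$.

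\emph{The error is of first order in $\omega$.} If $\h q$ is $(\e,\delta)$-private, so is the estimator $M=\sqrt k\,v(\h q)/a$ of $\bar u$. By Lemma~\ref{lem:finger}, some input has $\E\|\mu-v(\h q)\|>a/6$. By \eqref{eq:column}, the expected excess on that input is at least $\omega a/12-\omega^2a=a/576\ge c\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}, part 2}

By Lemma~\ref{lem:rate}, it suffices to show that $\cE\ge c\min\{j^{-1/2},a_j\}$ for each $j\in[m]$. If $\min\{d,h_j\}<10$, this follows from Lemma~\ref{lem:count}. Otherwise $m,d\ge10$. Put
\[
j'=\min\{j,\lfloor m/10\rfloor\}\ge j/20,\qquad y=(m-1)/j'\ge9,\qquad b_0=\lfloor\log_5y\rfloor\ge1 .
\]
Since $em/j\le y^2$ and $b_0\ge\frac12\log_5y$, we have $b_0\ge\frac17\log(em/j)$. Hence $j'b_0\ge h_j/140$.

Take $b=\min\{b_0,d-1\}$ and $B=\min\{j',\lfloor(d-1)/b\rfloor\}$. These integers satisfy the hypotheses of Lemma~\ref{lem:embed}. Moreover $B\le j$ and
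\[
Bb\ge\min\{j'b_0,(d-1)/2\}\ge\min\{d,h_j\}/140 .
\]
Since $\phi(x/140)\ge\phi(x)/140$, Lemma~\ref{lem:embed} gives the claim.\qed

\section{Proof of Corollary~\ref{cor:single}}\label{app:single}

The function $\h F$ is computed from $\h D$ and public data, so it is private. It satisfies $|\h F-F_T|\le4\Lambda^2\gamma$ everywhere, which proves part~1.

For part~2, start from any $q$ and $w=0$, where $\h F\le\max_iy_i^2+4\Lambda^2(1+\gamma)$. Minimize $\h F$ over $q$ alone, and separately over $w$ alone. Both problems are convex. If either lowers $\h F$ by more than $\tau$, make that change and repeat. Since $\h F\ge0$, the procedure stops within the stated number of steps. At that point no change of one variable lowers $\h F$ by more than $\tau$, and hence none lowers $F_T$ by more than $8\Lambda^2\gamma+\tau$.

For part~3, set all labels to $0$. Then $\min F_T=4\Lambda^2\min D_T$ and $F_T(q,w)\ge4\Lambda^2D_T(q)$, so Theorem~\ref{th:main} gives the lower bound.

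It remains to compare the rates. If $m\ge N^2$, then $\phi(m)\ge\sqrt m\ge N$, and both logarithms of the form $\log(e+\cdot)$ in \eqref{eq:rate} are at least $\log(e+\sqrt m)\ge\frac13\log(2m)$. So $\cR^+\le C\cR$. If $m\ge\min\{d,N\}$, then $\phi(m)/N\ge\min\{\phi(d)/N,\,1,\,L^{1/4}/\sqrt N\}$, and both logarithms are at least $1$. So $\cR^+\le\cR\log^{1/3}(2m)$.\qed

\end{document}
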